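# Minimum cost paths with relays in $\tilde O(Wn^{2-\delta})$ time for integer data and superlinear polynomial weight bounds

Claude

*Autonomous unpublished manuscript*

*Keywords:* Relays; Shortest path problem; Labeling algorithms; Fast matrix multiplication

**Abstract.** In the *minimum cost path problem with relays* (MCPPR), a route and relay locations along it are chosen at least cost so that the weight accumulated between relays never exceeds $W$. Laporte and Pascoal solve the problem in $O(Wm+Wn\log\max\{W,n\})$ time on a network with $n$ nodes and $m$ arcs. We show that the leading term $Wm$ can be reduced by a polynomial factor on dense networks. For all fixed $\varepsilon,\kappa>0$ there is a $\delta>0$ such that instances with integer data and $n^{1+\varepsilon}\le W\le n^\kappa$ are solved exactly, with high probability, in expected time $\tilde O(Wn^{2-\delta})$. The magnitude of the costs enters only through a polylogarithmic factor. For the weight constrained shortest path problem with integer costs and positive integer weights, the same bound holds when $n^\varepsilon\le W\le n^\kappa$. The constant $\delta$ is very small.

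## 1. Introduction

This paper develops an exact algorithm for the *minimum cost path problem with relays* (MCPPR) which avoids scanning every arc once for every feasible weight. An instance is a directed network $(\mathcal N,\mathcal A)$ with $n$ nodes, $m$ arcs and no parallel arcs, together with an origin $s$, a destination $t$ and a bound $W$. Arc $(u,v)$ has a cost $c_{uv}$ and a weight $w_{uv}$. Locating a relay at node $v$ costs $r_v$ and resets the accumulated weight to 0. A path, which may repeat nodes, is *feasible* if its accumulated weight never exceeds $W$. We seek a feasible path from $s$ to $t$ with the least sum of arc and relay costs.

We assume that all data are non-negative integers and that the costs are at most $C\ge2$. We also allow $r_v=\infty$, and denote by $\nu$ the number of nodes with a finite relay cost. The case $\nu=0$ is the weight constrained shortest path problem. The notation $\tilde O$ hides factors polynomial in $\log(nC)$.

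Our main result, Theorem 2, is as follows. For fixed $\varepsilon,\kappa>0$, suppose that

$$\max\{1,\nu\}\,n^{\varepsilon}\le W\le n^{\kappa}.\tag{1}$$

Then a randomized algorithm solves the MCPPR in expected time $\tilde O(Wn^{2-\delta})$, where $\delta=\delta(\varepsilon,\kappa)>0$. Arcs of weight 0, if present, add $O(n^3)$ time, which is absorbed when $W\ge n^{1+\varepsilon}$. The bound $Wn^{2-\delta}$ is polynomially smaller than $Wm$ when $m\ge n^{2-\delta/2}$.

The MCPPR originates in telecommunication network design [10]. Laporte and Pascoal [15] lowered its complexity from $O(Wnm\log W)$ to $O(Wm+Wn\log\max\{W,n\})$, and a version with replenishment arcs is studied in [17]. Keeping one candidate label per node [16], or using a faster shortest path routine [11], affects only the logarithmic factor. The term $Wm$ already appears in Joksch's dynamic program for the problem without relays [13]. To our knowledge it has not been improved polynomially for general weights and costs, although faster approximation algorithms exist for that problem [6,7].

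Two lower bounds concern this term. Under the Strong Exponential Time Hypothesis, no polynomial improvement is possible when $m=O(n)$ and $W$ is a fixed power of $n$, even without relays [1]. Some density assumption is therefore to be expected. For unit weights, a lower bound covering dense networks was derived in [14] from the all-pairs shortest paths hypothesis. Alman and Vassilevska Williams [4] have since refuted that hypothesis with a data structure for thin matrix products, which is extended in [2].

These matrix algorithms do not directly apply to the MCPPR, for two reasons. First, each arc shifts the labels by its own weight, so extending labels is not an ordinary min-plus product. Second, light arcs and relays create long chains of dependent labels, which prevents processing them in large batches.

Section 2 handles the second difficulty and reduces the MCPPR to a batch operation called a transfer. Section 3 handles the first and computes transfers quickly. Section 4 contains the conclusions.

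## 2. The minimum cost path problem with relays

We assume that (1) holds, that $\varepsilon\le1/4$ and that $n$ is large. Loops and arcs heavier than $W$ are deleted, and two further changes are made.

If there are arcs of weight 0, we replace them by their closure, in $O(n^3)$ time. That is, each pair of distinct nodes joined by a path of weight 0 receives one arc of weight 0 with the least cost of such a path. At most two arcs now join any ordered pair.

Next, each arc cost $c$ becomes $n^2c+1$ and each relay cost $r$ becomes $n^2r$. Some optimal solution consists of at most $n$ loopless sections and so has fewer than $n^2$ arcs. Hence an optimal solution for the new costs is optimal for the old ones. Arc costs are now positive.

### 2.1. States and labels

Let $\Lambda=(nC)^{O(1)}$ exceed the cost of any path with at most $n^2$ arcs and $n$ relays of finite cost. To keep all labels finite, we also allow paths to start at any node other than $s$, at an initial cost $\Lambda$.

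A *state* is a pair $(v,k)$ with $v\in\mathcal N$ and $0\le k\le W$. Let $F(v,k)$ be the least cost of a feasible path ending at $v$ with accumulated weight at most $k$. The instance is feasible if and only if $F(t,W)<\Lambda$, and this value is then the optimum.

Whenever a path without relays leads from $x$ to $v$ with weight at most $k\le W$, fix a cheapest one, $P(x,v,k)$, and call it *canonical*. A canonical path is loopless and has no two consecutive arcs of weight 0. Each of its subpaths is cheapest among the paths with the same ends and no greater weight.

For a vector $h$ of starting costs, put $F_h(v,k)=\min_x\{h_x+c(P(x,v,k))\}$. This function is non-increasing in $k$ and satisfies

$$F_h(v,k)=\min\Big\{h_v,\ \min_{(u,v):\,w_{uv}\le k}\{F_h(u,k-w_{uv})+c_{uv}\}\Big\}.\tag{2}$$

Cutting a path at its last relay shows that $F=F_{h^*}$, where $h^*_s=0$ and $h^*_v=\min\{\Lambda,F(v,W)+r_v\}$ for $v\ne s$. During the algorithm some nodes are *pending* and have $h_v=\Lambda$, while all the others have $h_v=h_v^*$.

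**Proposition 1.** *Let $\tau$ be the minimum of $F_h(v,W)$ over the pending nodes, or $\infty$ if there are none. If $F_h(v,k)\le\tau$, then $F_h(v,k)=F(v,k)$.*

**Proof.** Since $h\ge h^*$, we have $F_h\ge F$. A feasible path to $(v,k)$ with no relay at a pending node costs at least $F_h(v,k)$, as is seen by cutting it at its last relay or at its start. For any other path, the same observation applied to the part before its first pending relay shows that it costs at least $\tau$. Hence $F\ge\min\{F_h,\tau\}$. □

A *band* is a set of states in which the indices $k$ belonging to each node form an interval, possibly empty. Given labels $\pi$ on a band $A$, the *transfer* from $A$ to a band $A'$ computes

$$\min\{\pi(u,k-w_{uv})+c_{uv}:\ (u,v)\in\mathcal A,\ (u,k-w_{uv})\in A\}$$

for every $(v,k)\in A'$. The label of $(v,k)$ is replaced by this value if the latter is smaller. The following result is proved in Section 3.

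**Theorem 1.** *For fixed $\varepsilon,\kappa>0$ there is a $\delta_1>0$ with the following property. Consider a network with $n$ nodes and at most two arcs per ordered pair, whose costs and labels are non-negative integers of polylogarithmic length. If $n^\varepsilon\le L\le n^\kappa$, a transfer between bands of at most $nL$ states takes expected time $\tilde O(Ln^{2-\delta_1})$.*

### 2.2. Ordering the nodes

Given a family of linear orders of $\mathcal N$, the *range* $\rho(e)$ of an arc $e$ is the least distance between the positions of its ends in any of the orders. We construct orders for which canonical paths have small total range.

Ashvinkumar, Bernstein and Karczmarz [7] derive an order from low-diameter decompositions and scan each arc with a frequency that depends on its range. We borrow both ideas. Their algorithm is approximate, whereas we need a statement about exactly optimal paths.

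We use the decomposition of Bernstein, Nanongkai and Wulff-Nilsen [9, Lemma 1.2]. Given non-negative integer arc lengths $l$ and a positive integer $D$, it deletes arcs at random, in near-linear time, with two guarantees:

- arc $e$ is deleted with probability $O(l(e)\log^2n/D+n^{-10})$;
- any two nodes in the same remaining strongly connected component are at distance at most $D$ from each other in the original network.

**Proposition 2.** *For some integer $\Psi=\tilde O(1)$, one can construct at most $\Psi$ orders in $\tilde O(n^2)$ time such that, with probability at least $1-1/n$, every canonical path $P$ satisfies $\sum_{e\in P}\rho(e)\le\Psi n$.*

**Proof.** Let $I=\lceil\log_2\max\{\Lambda,W\}\rceil$. For $-1\le i,j\le I$, compute independent decompositions $\mathcal D_{ij}$ with lengths $c/2^i+w/2^j$ and $D=1$, after scaling to integers. The exception is $\mathcal D_{II}$, which is taken to have the single component $\mathcal N$. Sort the components of each decomposition topologically.

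Let $\mathcal Q_{ij}$ be the common refinement of the partitions $\mathcal D_{i'j'}$ with $i'\ge i$ and $j'\ge j$. Call $(i',j')$ a *neighbor* of $(i,j)$ if $i'=i-1$ and $j'\ge j$, or if $i'\ge i$ and $j'=j-1$. For each $(i,j)$ and each neighbor, form an order that lists the classes of $\mathcal Q_{ij}$ one after another and sorts each class according to $\mathcal D_{i'j'}$. This gives $O(I^3)$ orders.

Fix $P$. For a class $Q\in\mathcal Q_{ij}$ meeting $P$, let $P[Q]$ be the subpath between the first and the last visit to $Q$. Call $Q$ *good* if $c(P[Q])\le2^{i+1}$ and $w(P[Q])\le2^{j+1}$. The class $\mathcal N\in\mathcal Q_{II}$ is good.

For an arc $e\in P$, choose a good class $Q\in\mathcal Q_{ij}$ containing both its ends, with $i+j$ minimum. We claim that

1. $c(P[Q])\le2^i$ and $i\ge0$, or
2. $w(P[Q])\le2^j$ and $j\ge0$.

This is clear for $(I,I)$. Otherwise, some path joins the ends of $P[Q]$ with cost at most $2^i$ and weight at most $2^j$, and its weight is 0 if $j=-1$. If 2 fails, this path is no heavier than $P[Q]$. Thus $1\le c(P[Q])\le2^i$, and 1 holds.

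In case 1, every class of $\mathcal Q_{i-1,j}$ that lies in $Q$ and meets $P$ is good. In case 2 the same holds for $\mathcal Q_{i,j-1}$. By minimality, the ends of $e$ are separated by $\mathcal D_{i'j'}$ for some neighbor $(i',j')$. Charge $e$ to $Q$ and the corresponding order.

Now fix one order and condition on $\mathcal Q_{ij}$, which is independent of $\mathcal D_{i'j'}$. For a good class $Q$, the path $P[Q]$ has length at most 8 in the lengths used for $\mathcal D_{i'j'}$. The number $X$ of its deleted arcs therefore has expectation $O(\log^2n)$.

For any node $v$, let $\varphi(v)$ be the number of nodes of $Q$ in components preceding that of $v$, plus half the number in the component of $v$. Along $P[Q]$, this function decreases only on deleted arcs, each time by at most $|Q|$. Its total variation is thus at most $|Q|(1+2X)$. A charged arc $(u,v)$ has range at most $2|\varphi(u)-\varphi(v)|$.

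Summing over classes and orders gives $\mathbb E\sum_{e\in P}\rho(e)=O(nI^3\log^2n)$. Repeat the construction $O(\log n)$ times and keep all the orders. Markov's inequality and a union bound over the at most $n^2(W+1)$ canonical paths complete the proof. □

From now on we assume that the conclusion of Proposition 2 holds.

### 2.3. Computing a batch of labels

Let $\delta_1$ be given by Theorem 1 for $\varepsilon$ and $\kappa+1$, and set

$$\delta=\min\{\delta_1/6,\ \varepsilon/4\},\qquad K=\lfloor n^\delta\rfloor,\qquad B=\lceil n^\varepsilon\rceil .$$

If $\Psi>n^{\varepsilon/2}$, the algorithm of [15] already takes $\tilde O(Wn^{2-\delta})$ time. We may therefore assume that $\Psi K^2\le B$.

The algorithm maintains a set of *settled* states, on which $F_h=F$ is known. At each node, the settled indices form a final interval of $\{0,\dots,W\}$. Each iteration tries to settle $nB$ more states, in three steps. The first step locates these states without computing their exact labels.

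**Proposition 3.** *In $\tilde O(Bn^2/K)$ time one can find a number $\theta$ and bands $\Gamma\subseteq A$ of unsettled states, each consisting of the highest unsettled states of every node, such that:*

1. *$\Gamma$ has $nB$ states, or contains all unsettled states if fewer remain, and $|A|\le2nB$;*
2. *$F_h\le\theta$ on $\Gamma$;*
3. *every unsettled state with $F_h<\theta$ belongs to $A$.*

**Proof.** Call an arc *short* if its range is at most $n/K$, and *long* otherwise. Each node has $\tilde O(n/K)$ short incoming arcs, and each canonical path has at most $\Psi K$ long arcs.

Put $k_e=k$ if $e$ is short and $k_e=K\lfloor k/K\rfloor$ if $e$ is long. Define $\hat F=F_h$ on settled states and, on the others,

$$\hat F(v,k)=\min\Big\{h_v,\ \min_{e=(u,v):\,w_e\le k_e}\{\hat F(u,k_e-w_e)+c_e\}\Big\}.\tag{3}$$

These are shortest path equations with positive costs, so they have a unique solution. Induction on the value of $\hat F$, using (2), gives $\hat F\ge F_h$.

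We also have $\hat F(v,k')\le\hat F(v,k)$ for $k'>k$. If $(v,k')$ is settled, this follows from $\hat F\ge F_h$. Otherwise it follows from (3) by induction on $\hat F(v,k)$, since $k'_e\ge k_e$.

Furthermore,

$$\hat F(v,k+B)\le F_h(v,k)\quad\text{if }k+B\le W.\tag{4}$$

To see this, take a canonical path $P(x,v,k)$ attaining $F_h(v,k)$ and follow it backwards in (3), starting from $(v,k+B)$. Rounding loses at most $\Psi K^2\le B$ units in total, so the current index is always at least the weight of the remaining prefix. Stop at $x$ or at the first settled state. The value there is at most $h_x$ plus the cost of that prefix, which proves (4).

We list the first $nB$ unsettled states by non-decreasing $\hat F$, using Dijkstra's method with one candidate per node, as in [16]. The candidate of $v$ is its highest state that is neither settled nor listed. Each arc into $v$ refers to the state that (3) requires for this candidate. If that state is settled or listed, the resulting value is kept in a heap at $v$, together with $h_v$. Otherwise the arc waits until the state is listed.

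By monotonicity, the least remaining value of $\hat F$ is attained at a candidate. Its predecessor in (3), if any, is settled or has a smaller value, so it is already known. Hence the least heap entry correctly gives the next state.

When the candidate of $v$ moves down, its short arcs are updated. Its long arcs need updating only once every $K$ moves. The total time is $\tilde O(n^2+nB\cdot n/K)=\tilde O(Bn^2/K)$.

Let $\Gamma$ be the set of listed states and $\theta$ the last listed value. Obtain $A$ by adding the next $B$ unsettled states of each node, or as many as exist. Properties 1 and 2 are immediate. Suppose that $(v,k)$ is unsettled and $F_h(v,k)<\theta$. Then either $k+B>W$, or $(v,k+B)$ is settled or listed by (4). In both cases $(v,k)\in A$. □

The second step accounts for arcs leaving settled states. The *initial label* of $(v,k)\in A$ is the right-hand side of (2) restricted to settled predecessors. We group these predecessors by the logarithmic method of [8].

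**Proposition 4.** *Over $T=O(W/B)$ iterations, the initial labels of all the bands $A$ can be computed in expected time $\tilde O(TBn^2/K)$, provided that each iteration settles either $\Gamma$ or no state.*

**Proof.** We keep a table of the best contribution that each state has so far received from a settled state.

After iteration $b$, let $2^\ell$ be the largest power of 2 dividing $b$, and let $G_b$ be the band settled during the last $2^\ell$ iterations. Transfer from $G_b$ to the $2^\ell KB$ highest unsettled states of every node, or to all of them if there are fewer, and call these states *prepared* for $b$. This takes $\tilde O(2^\ell KBn^{2-\delta_1})$ time.

At iteration $b'$, the binary expansion of $b'-1$ expresses the settled set as a union of $O(\log T)$ bands $G_b$, each with $b<b'\le b+2^\ell$. Consider one such $b$. If a node $v$ has a state in $A$ that is not prepared for $b$, extend all the states of $G_b$ directly along the arcs into $v$, unless this has been done before. This takes $O(2^\ell nB)$ time. Once it is done for all such $b$ and $v$, the table contains all contributions to $A$.

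If $v$ requires this treatment, each of its $2^\ell KB$ prepared states has belonged to a band $A$ in iterations $b+1,\dots,b+2^\ell$. These bands contain at most $2^{\ell+1}nB$ states altogether, so at most $2n/K$ nodes require it. The work associated with $b$ is therefore $\tilde O(2^\ell Bn^2/K)$. The values $2^\ell$ sum to $\tilde O(T)$. □

The third step extends labels inside $A$.

**Proposition 5.** *From the initial labels one can compute, in expected time $\tilde O(Bn^2/K)$, labels $\pi\ge F_h$ on $A$ such that $\pi=F_h$ wherever $F_h\le\theta$.*

**Proof.** Labels will only be extended along arcs, so $\pi\ge F_h$ follows from (2).

Suppose that $(v,k)\in A$ and $F_h(v,k)\le\theta$, and let $P=P(x,v,k)$ attain this value. Associate with each node $u$ of $P$ the state whose index is $k$ minus the weight of $P$ from $u$ to $v$. Its $F_h$ value is at most $h_x$ plus the cost of $P$ up to $u$, which is less than $\theta$ if $u\ne v$. Each of these states is thus settled or in $A$.

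Consider the state following the last settled one, or the first state if none is settled. Its initial label is at most $h_x$ plus the cost of its prefix. It therefore suffices to scan the remaining arcs of $P$, between their associated states, in path order.

Sort the at most $2n$ endpoints of the intervals of $A$, with multiplicity. Make every $\lceil n/K\rceil$th endpoint a *window* of length one, and make each gap a window as well. This partitions $\{0,\dots,W\}$ into $O(K)$ windows, each of which has length one or contains at most $n/K$ endpoints.

Process the windows in increasing order, performing a transfer from $A$ to $A$ before each. Indices do not decrease along $P$, so these transfers handle all its arcs between different windows. They take $\tilde O(KBn^{2-\delta_1})$ time. For arcs inside a window, put $L=KB\le\sqrt n$ and distinguish two cases.

*The window is longer than $L$.* An interval meeting the window either has an endpoint in it or covers it. At most $n/K+2nB/L=3n/K$ nodes are therefore involved. Run Dijkstra's algorithm on the states of $A$ in the window, starting from their current labels. Over all such windows this takes $\tilde O(|A|n/K)$ time.

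*The window has length at most $L$.* Let $d=\lceil n/L\rceil\ge\sqrt n$. For $2^\ell d\le2n$, define an *$\ell$-pass* as follows. Cut each order into blocks of $2^\ell d$ nodes. For every two consecutive blocks, or for the single block if there is only one, perform a transfer among the states of $A$ in the window that belong to those nodes. This scans every arc of range at most $2^\ell d$. By Theorem 1, applied to these subnetworks, it takes $\tilde O(2^\ell d\,L\,n^{1-\delta_1/2})$ time.

Run $2L(1+\Psi)$ rounds, performing an $\ell$-pass in each round whose number is divisible by $2^\ell$. An arc $e$ then waits at most $1+2\rho(e)/d$ rounds for its next scan. The part of $P$ in the window has weight less than $L$ and hence at most $2L$ arcs, and its total range is at most $\Psi n$. The rounds therefore suffice to scan it in order. They take $\tilde O(dL^2n^{1-\delta_1/2})=\tilde O(Ln^{2-\delta_1/2})$ time.

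The total is $\tilde O(K^2Bn^{2-\delta_1/2}+Bn^2/K)$, and the claim follows from $K^3\le n^{\delta_1/2}$. □

### 2.4. The algorithm and its complexity

Algorithm 1 combines the three steps.

**Algorithm 1.** *Batch labeling for the MCPPR*

```
1  Construct the orders of Proposition 2
2  h_s ← 0;  h_v ← Λ for all v ≠ s
3  Mark as pending every v ≠ s with r_v < ∞
4  While some state is unsettled Do
5    Find θ, Γ and A                        (Proposition 3)
6    Compute the initial labels on A        (Proposition 4)
7    Compute the labels π on A              (Proposition 5)
8    If some pending v has (v,W) ∈ A and π(v,W) ≤ θ Then
9      Choose such a v with least π(v,W)
10     h_v ← min{Λ, π(v,W) + r_v};  v ceases to be pending
11   Else
12     Settle the states of Γ with their labels π
13   EndIf
14 EndWhile
15 If the label of (t,W) is less than Λ, trace a path back from it;
   otherwise report infeasibility
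```

**Theorem 2.** *For all fixed $\varepsilon,\kappa>0$ there is a $\delta>0$ such that every instance of the MCPPR with integer data satisfying (1) can be solved, with probability at least $1-1/n$, in expected time $\tilde O(Wn^{2-\delta})$, plus $O(n^3)$ if some arc has weight 0. In particular, for integer data the expected time is $\tilde O(Wn^{2-\delta})$ in each of the following cases:*

1. *the MCPPR with $n^{1+\varepsilon}\le W\le n^\kappa$;*
2. *the weight constrained shortest path problem with positive weights and $n^\varepsilon\le W\le n^\kappa$.*

**Proof.** We show that settled labels equal $F$, that non-pending nodes have $h_v=h_v^*$, and that pending nodes have no settled state. All three statements hold initially.

By Propositions 3 and 5, every pending node with $F_h(v,W)<\theta$ has $(v,W)\in A$ and $\pi(v,W)=F_h(v,W)$.

If the test in line 8 succeeds, the chosen label therefore equals $\tau$. By Proposition 1, line 10 assigns $h_v^*$. Settled labels remain valid, because $F_h$ can only decrease and stays at least $F$.

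If the test fails, then $\tau\ge\theta$, and so $\pi=F_h=F$ on $\Gamma$. No pending node has a state in $\Gamma$, since its state $(v,W)$ would then have passed the test.

There are at most $\nu+\lceil(W+1)/B\rceil$ iterations, which is $O(W/B)$ by (1). By Propositions 2–5, they take $\tilde O(Wn^2/K)=\tilde O(Wn^{2-\delta})$ expected time.

The path is recovered from (2), following an arc whenever one attains the minimum and otherwise passing through a relay to $(v,W)$. It has at most $\nu+1$ loopless sections. Each arc is found in $O(n)$ time, so this takes $O((\nu+1)n^2)=O(Wn^{2-\varepsilon})$ time.

Finally, in case 1 we have $\nu\le n$ and $n^3\le Wn^{2-\varepsilon}$. In case 2 we have $\nu=0$. □

## 3. The label transfer problem

This section proves Theorem 1. Apart from $n$, its notation is independent of that of Section 2. Reducing costs modulo a prime turns a transfer into queries to sums of shifted vectors. We answer these queries by combining a decomposition of the Fourier matrix with a data structure for matrix products. Decompositions into sparse and low-rank parts are also used algorithmically in [3,19].

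We need one result on matrix multiplication. By [5, Theorem 1.2] (see also [20]), over every field the rectangular exponent satisfies $\omega(x,y,z)=x+y$ whenever $x\ge y\ge z$ and $z(x+y)\le xy$. Taking $(x,y,z)=(k,1,a)$ gives the following statement.

**(MM)** *Let $0<a<1$ and $k\ge\max\{1,a/(1-a)\}$. For every fixed $\theta>0$ and all $n\ge Q^k$, an $n\times Q^a$ matrix and a $Q^a\times Q$ matrix can be multiplied in $O(nQ^{1+\theta})$ operations.*

It matters below that $k$ does not depend on $\theta$. We count operations on complex numbers, and deal with precision in Section 3.4.

### 3.1. Decomposing the Fourier matrix

Let $\Phi_N=(\zeta^{jk})_{0\le j,k<N}$, where $\zeta=e^{2\pi\mathrm i/N}$. A matrix is *$\sigma$-sparse* if every row and every column has at most $\sigma$ non-zero entries.

Dvir and Liu [12, Theorems 1.5 and 1.10] prove that there are $c_1,c_2>0$ with the following property. For every $\eta>0$ and all large $b$, the matrix $\Phi_b$ is the sum of a $b^\eta$-sparse matrix and a matrix of rank at most $b/\exp(\eta^{c_1}(\log b)^{c_2})$, both over a cyclotomic field. We apply this to one constant $b$ and take Kronecker powers. The diagonalization and rescaling steps below are also theirs.

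**Proposition 6.** *For every $0<\varepsilon\le1$ there is a $\lambda>0$ such that, for all large $N$, we have $\Phi_N=S+UV$, where $S$ is $N^\varepsilon$-sparse and $V$ has $\lfloor N^{1-\lambda}\rfloor$ rows. These matrices can be computed in $N^{O(1)}$ operations.*

**Proof.** Put $\eta=\varepsilon/10$. Fix an even $b\ge4^{1/\eta}$ and a decomposition $\Phi_b=S_0+L_0$ in which $S_0$ is $b^\eta$-sparse and $L_0$ has rank at most $b/8^{1/\eta}$. Let $d$ be least with $(b/2)^d\ge N$.

Expand $(S_0+L_0)^{\otimes d}$. The terms with at least $\eta d$ factors $L_0$ sum to a matrix $L_1$ of rank at most $2^db^d8^{-d}\le bN2^{-d}$. The other terms sum to a $(2^db^{2\eta d})$-sparse matrix $S_1$.

Any matrix of the form $(g(x+y))_{x,y\in\mathbb Z_b^d}$ equals $\Phi_b^{\otimes d}\Delta\Phi_b^{\otimes d}$ for a diagonal matrix $\Delta$. It can thus be written as

$$S_1\Delta S_1+\big(L_1\Delta\Phi_b^{\otimes d}+S_1\Delta L_1\big).$$

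The first term is $b^{5\eta d}$-sparse. Since $b^d\le(bN)^{3/2}$, it is $N^\varepsilon$-sparse for large $N$. The second term has rank at most $2bN2^{-d}\le2bN^{1-1/\log_2b}$.

Every $N\times N$ matrix whose entries depend only on $j+k$ is a submatrix of a matrix of this form. Indeed, if $j$ and $k$ are written in base $b/2$, their digits add without overflow in $\mathbb Z_b$. Finally, the identity $jk=\binom{j+k}2-\binom j2-\binom k2$ shows that $\Phi_N$ is such a matrix up to scaling of rows and columns. All the factorizations are explicit. □

### 3.2. Entries of a tall matrix product

The next result is a counterpart of [4, Theorem 3], where the inner dimension is at most about the power $0.12$ of the number of columns. We need powers close to 1, but we have many more rows than columns. The division of an expansion into shared terms that are stored and a few terms evaluated on demand comes from [4]. The inclusion–exclusion identity is modeled on Strassen's construction [18].

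**Proposition 7.** *For all $0<a<1$ and $\eta>0$ there are $k,\gamma>0$ with the following property. Let $X$ be an $n\times Q'$ matrix and $M$ a $Q'\times Q$ matrix, where $Q'\le Q^a$ and $n\ge Q^k$. After $O(nQ^{1-\gamma})$ operations of preprocessing, any entry of $XM$ can be computed in $O(Q^\eta)$ operations.*

**Proof.** Take a large integer constant $\ell\ge11$, and put $q=4^\ell$ and $z=8q\ell$. Let $f\ge1$ be least with $z^{(\ell+2)f}\ge Q$, and put $t=\ell f$ and $d=(q+1)t$. For $\ell$ large enough, $q^t\ge Q^a$ and $2/(\ell+2)\le\eta$. After padding with zeros, we may assume that $Q'=q^t$ and $Q=z^{t+2f}$. Note that $\binom df\le(4q\ell)^f$.

*Indexing.* Write $[d]=\{1,\dots,d\}$. Assign to every $t$-subset $J$ of $[d]$ a $(t+2f)$-subset $K(J)$ so that $|K(J')\setminus K(J)|\ge f$ whenever $J'\ne J$. This can be done greedily, because each choice excludes at most $2^{t+2f}\binom df$ sets, whereas

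$$\binom d{t+2f}\Big/\binom dt\ge(q/3)^{2f}\ge2^{t+2f}(4q\ell)^f .$$

Let $i\in[q]^d$ and $p\in[z]^d$. We write $i_J$ for the coordinates of $i$ in $J$, and $i_{-J}$ for the others. Divide the rows of $X$ into batches of $R=\binom dtq^{d-t}z^{d-t-2f}=Q^{O(1)}$ rows, and index the rows of a batch by $(J,i_{-J},p_{-K(J)})$.

Let $x_J(i,p)$ be the entry of $X$ in that row and in column $i_J$, and let $y_J(i,p)=M[i_J,p_{K(J)}]$. The batch has $E=RQ=\binom dtq^{d-t}z^d$ output entries, indexed by $(J,i_{-J},p)$. With $x=\sum_Jx_J$, such an entry equals

$$\sum_{i_J}x_Jy_J=\sum_{i_J}x\,y_J-\sum_{J'\ne J}\sum_{i_J}x_{J'}y_J.\tag{5}$$

*The second sum in (5).* Group the sets $J'$ according to the set $H$ of the $f$ smallest elements of $K(J')\setminus K(J)$. The sum over a group does not depend on $p_H$. Store it for every $(J,H,i_{-J},p_{-H})$. This requires at most $\binom dfz^{-f}E\le2^{-f}E$ numbers, of which a query reads at most $\binom df$.

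*The first sum in (5).* Let $\beta_j(J')$ be 1 if $j\notin J'$ and 0 otherwise. Since all the sets have size $t$,

$$y_J=\sum_{J'}y_{J'}\prod_{j\in J}(1-\beta_j(J'))=\sum_{G\subseteq J}Y_{J\setminus G},\qquad\text{where } Y_Z=\sum_{J'}y_{J'}\prod_{j\in Z}(-\beta_j(J')).$$

The function $Y_Z$ is determined by $M$. It does not depend on $i_Z$, because only sets $J'$ disjoint from $Z$ contribute to it.

For every $(t-f)$-subset $Z$, every $j^*\in[d]\setminus Z$ and every $(i_{-Z},p)$, store the two numbers

$$\sum_{i_Z}x\qquad\text{and}\qquad\sum_{i_Z}x\sum_{J'}y_{J'}\prod_{j\in Z,\,j<j^*}(-\beta_j(J'))\prod_{j\in Z,\,j>j^*}(1-\beta_j(J')).\tag{6}$$

If $|G|<f$, choose a $(t-f)$-subset $Z$ of $J\setminus G$. As $Y_{J\setminus G}$ does not depend on $i_Z$, the term $\sum_{i_J}xY_{J\setminus G}$ is a linear combination of $q^f$ numbers of the first kind.

Group the sets $G$ with $|G|\ge f$ according to the set $G_0$ of their $f$ smallest elements. Put $Z=J\setminus G_0$ and $j^*=\max G_0$. Within a group, the elements of $Z$ below $j^*$ are outside $G$, and those above $j^*$ are unrestricted. The contribution of the group is therefore the sum, over $i_{G_0}$, of $q^f$ numbers of the second kind.

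Altogether a query combines at most $\binom df+2^{t+1}q^f\le3z^{2f}=O(Q^\eta)$ stored numbers.

*Preprocessing.* We have

$$\frac{\binom d{t-f}q^f}{\binom dt}\le\prod_{j=0}^{f-1}\Big(1-\frac jt\Big)\le e^{-(f-1)/(2\ell)}.$$

Hence (6) comprises at most $(d+1)e^{-(f-1)/(2\ell)}E$ numbers. Every stored number is a linear form in the $Rq^t\le2^{-f}E$ entries of the batch. Since $f=\Theta(\log Q)$, there is a $\gamma>0$ such that all the stored numbers are obtained by applying one square matrix of order $O(RQ^{1-2\gamma})$.

This matrix and the coefficients of all queries depend only on $M$, and they are tabulated in $Q^{O(1)}$ operations. To apply the matrix to all $\lceil n/R\rceil$ batches, cut the inner dimension into $\lceil Q^{\gamma/2}\rceil$ parts and use (MM) on each, with $\theta$ small enough. For $k$ large enough, the total is $O(nQ^{1-\gamma})$. □

### 3.3. Sums of shifted vectors

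**Proposition 8.** *For fixed $\varepsilon>0$ and $\kappa\ge1$ there are $\beta,\gamma\in(0,1/8]$ with the following property. Let $g=\lceil n^\beta\rceil$ and $n^\varepsilon\le N\le n^\kappa$. Suppose that we are given $0/1$ vectors $Y_1,\dots,Y_g$ indexed by $\{0,\dots,2N-1\}$, and integer shifts $0\le d_{uv}<N$ for $u\in[g]$ and $v\in[n]$. After $O(Nn^{1-\gamma})$ operations of preprocessing, any value*

$$Z_v(k)=\sum_{u=1}^gY_u(k+d_{uv}),\qquad0\le k<N,$$

*can be computed in $O(\sqrt g)$ operations.*

**Proof.** *Constants.* Let $\lambda\le1/2$ be given by Proposition 6 for the sparsity exponent $1/2$, and put $a=1-\lambda/4$. Take $k_0\ge1$ large enough for (MM) with this $a$, and for Proposition 7 with this $a$ and $\eta=\lambda/8$. Set

$$\mu=\tfrac12\min\{\varepsilon,1/k_0\},\qquad\beta=\mu\lambda/2,\qquad t_0=\lceil32/\lambda\rceil,\qquad t_1=\lceil16\kappa/\beta\rceil,\qquad t=t_0+t_1 .$$

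By Bertrand's postulate, we can choose distinct primes $q_1,\dots,q_t$, the first $t_0$ of order $n^{\mu/t_0}$ and the others of order $(N/n^\mu)^{1/t_1}$, whose product $N'$ satisfies $2N\le N'=O(N)$. With $D=q_1\cdots q_{t_0}$, we have

$$D=\Theta(n^\mu),\qquad g=\Theta(D^{\lambda/2}),\qquad n^{\Omega(1)}\le q_i=O(g^{1/16}).$$

Extend the vectors by zeros to $\mathbb Z_{N'}\cong\prod_i\mathbb Z_{q_i}$. Put $\Phi=\bigotimes_i\Phi_{q_i}$, and compute $\hat Y_u=\Phi^{-1}Y_u$ by fast Fourier transforms, in $\tilde O(gN)$ operations. Then

$$Z_v=\Phi\hat Z_v,\qquad\text{where }\hat Z_v(j)=\sum_u\Phi[j,d_{uv}]\,\hat Y_u(j).$$

We cannot afford to write down all the vectors $\hat Z_v$, so we represent them implicitly.

*Access to $\hat Z_v$.* Write $j=(j',j'')$, where $j'$ consists of the first $t_0$ coordinates. Split $\Phi=\Phi'\otimes\Phi''$ and $d_{uv}=(d'_{uv},d''_{uv})$ in the same way. Up to permutations of rows and columns, $\Phi'$ is $\Phi_D$. Proposition 6 therefore gives $\Phi'=S+UV$, where $S$ is $\sqrt D$-sparse and $V$ has at most $D^{1-\lambda}$ rows. For fixed $j''$,

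$$\hat Z_v(\cdot,j'')=\sum_u\Phi''[j'',d''_{uv}]\;\mathrm{diag}\big(\hat Y_u(\cdot,j'')\big)\,(S+UV)[\cdot,d'_{uv}]=\sigma_{v,j''}+M_{j''}\,x_{v,j''}.\tag{7}$$

Here $\sigma_{v,j''}$ collects the terms involving $S$. The matrix $M_{j''}$ consists of the blocks $\mathrm{diag}(\hat Y_u(\cdot,j''))U$, and it does not depend on $v$. The vector $x_{v,j''}$ stacks the columns $\Phi''[j'',d''_{uv}]V[\cdot,d'_{uv}]$.

Both the length of $x_{v,j''}$ and the number of non-zero entries of $\sigma_{v,j''}$ are at most $gD^{1-\lambda}=O(D^{1-\lambda/2})$. All these vectors are computed and stored in $\tilde O(nND^{-\lambda/2})$ operations.

For each $j''$, apply Proposition 7 to the $n$ rows $x_{v,j''}^{\mathsf T}$ and the matrix $M_{j''}^{\mathsf T}$. This takes $nND^{-\Omega(1)}$ operations in total. Afterwards any entry of any $\hat Z_v$ is available in $O(D^{\lambda/8})=O(g^{1/4})$ operations.

*Access to $Z_v$.* Apply Proposition 6 again, now with the sparsity exponent $\beta/(16\kappa)$. This gives $\Phi_{q_i}=S_i+U_iV_i$, where $V_i$ has $\lfloor q_i^{1-\lambda'}\rfloor$ rows for some $0<\lambda'<1$. Telescoping yields

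$$Z_v=(S_1\otimes\dots\otimes S_t)\hat Z_v+\sum_{i=1}^t(S_1\otimes\dots\otimes S_{i-1}\otimes U_i\otimes I\otimes\dots\otimes I)R_{v,i},$$

where

$$R_{v,i}=(I\otimes\dots\otimes I\otimes V_i\otimes\Phi_{q_{i+1}}\otimes\dots\otimes\Phi_{q_t})\hat Z_v .$$

Each Kronecker product of the matrices $S_i$ appearing here is $O(g^{1/16})$-sparse, and $U_i$ has $O(g^{1/16})$ columns. An entry of $Z_v$ thus requires $O(g^{1/16})$ entries of $\hat Z_v$ and $O(g^{1/8})$ entries of the vectors $R_{v,i}$. If the latter are stored, a query takes $O(\sqrt g)$ operations.

*Computing $R_{v,i}$.* This vector has length $O(Nq_i^{-\lambda'})$. We first apply $V_i$ along coordinate $i$. To do so, fix all coordinates other than $1,\dots,t_0$ and $i$. The corresponding block of $\hat Z_v$ consists of either one or $q_i$ vectors of the form (7).

We apply $V_i$ to the sparse parts directly. Over all $v$ and all blocks, this takes $\tilde O(nNq_iD^{-\lambda/2})$ operations.

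What remains in each block is to apply one matrix, independent of $v$ and computable in $D^{O(1)}$ operations, to $n$ vectors of length $O(q_iD^{1-\lambda/2})=O(D^{1-15\lambda/32})$. Its number $Q$ of rows lies between $\Omega(D^{1-\lambda/32})$ and $O(D^{1+\lambda/32})$. Hence the vectors have length at most $Q^a$, and $n\ge Q^{k_0}$. Taking $k_0$ above an absolute constant also makes the cost of forming the matrix $O(n)$.

We may therefore use (MM), with $\theta$ so small that $Q^\theta\le q_i^{\lambda'/2}$. Over all blocks this takes $O(nNq_i^{-\lambda'/2})$ operations. The factors $\Phi_{q_{i+1}},\dots,\Phi_{q_t}$ are then applied by fast Fourier transforms, in $\tilde O(nNq_i^{-\lambda'})$ operations.

Every part of the preprocessing takes $Nn^{1-\Omega(1)}$ operations, as required. □

### 3.4. Computing a transfer

The computations of Proposition 8 do not branch on complex values. They consist of $O(\log n)$ layers of sums of polynomially many terms. Apart from multiplications by explicit algebraic constants of modulus $n^{O(1)}$, each chain of dependent operations contains $O(1)$ products. Magnitudes and error amplification are thus at most $2^{(\log n)^{O(1)}}$. Fixed-point numbers of polylogarithmic length therefore suffice to recover the integers $Z_v(k)$ exactly by rounding.

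The last step uses scaling and reduction modulo a prime, as do the known reductions for min-plus products (see [4]).

**Proof of Theorem 1.** Splitting the arcs into two sets, we may assume that there are no parallel arcs. We first show how to compute

$$y_v(k)=\min_{u\in[n]}\{x_u(k+d_{uv})+c_{uv}\},\qquad v\in[n],\ 0\le k<L,\tag{8}$$

where the arrays $x_u$ have length $2L$, the shifts satisfy $0\le d_{uv}<L$, and $n^\varepsilon\le L\le n^{\kappa+1}$.

Let $y^{(b)}$ be the result of (8) when all entries of $x$ and $c$ are divided by $2^b$ and rounded down. Then $y^{(b)}_v(k)-2y_v^{(b+1)}(k)\in\{0,1,2\}$. It is therefore enough to solve $\tilde O(1)$ instances of the following problem: given targets $T_v(k)$, decide for every $(v,k)$ whether some $u$ satisfies

$$x_u(k+d_{uv})+c_{uv}=T_v(k).\tag{9}$$

Take $\beta$, $\gamma$ and $g$ from Proposition 8 for $\varepsilon$ and $\kappa+2$. Choose a uniformly random prime $p\in[P,2P]$, where $P=\lceil gn^{\gamma/2}\rceil$, and put $N=2pL$.

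For $0\le k<2L$ and $0\le a<2p$, let $Y_u(2pk+a)$ be 1 if $x_u(k)\equiv a\pmod p$ and 0 otherwise. Divide the nodes $u$ into groups of size $g$, and apply Proposition 8 to each group with the shifts $2pd_{uv}+(-c_{uv}\bmod p)$. The query at position $2pk+(T_v(k)\bmod p)$ counts the members of the group that satisfy (9) modulo $p$.

For each $(v,k)$, query all the groups. Then inspect those with a positive count, member by member, until a solution of (9) is found or none is left. The answer is always correct, and the cost is as follows.

- Preprocessing takes $\tilde O((n/g)PLn^{1-\gamma})=\tilde O(Ln^{2-\gamma/2})$ time.
- The queries take $\tilde O(Ln^2/\sqrt g)$ time.
- A node $u$ violating (9) satisfies it modulo $p$ with probability $\tilde O(1/P)$. The inspections thus take expected time $\tilde O(nLg(1+n/P))=\tilde O(Ln^{2-\gamma/2})$.

Hence (8) is computed in expected time $\tilde O(Ln^{2-\delta'})$, where $\delta'=\min\{\beta,\gamma\}/2$.

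Now consider two bands of at most $nL$ states, with $n^\varepsilon\le L\le n^\kappa$, and put $L'=\lceil Ln^{\delta'/2}\rceil$. In each band, at most $n^{1-\delta'/2}$ nodes have an interval longer than $L'$. We handle each of them directly in $O(nL)$ steps, by going through the states of the other band.

For the remaining nodes, measure indices from the start of each interval. Only arcs whose resulting shift has absolute value less than $L'$ can contribute. After padding the arrays, and assigning a sufficiently large value to missing entries and arcs, we obtain an instance of (8) with length $2L'$. The total expected time is $\tilde O(Ln^{2-\delta'/2})$, so the theorem holds with $\delta_1=\delta'/2$. □

## 4. Conclusions

We have shown that the MCPPR with integer data and $n^{1+\varepsilon}\le W\le n^\kappa$ can be solved by a randomized algorithm in expected time $\tilde O(Wn^{2-\delta})$. On dense networks this improves the leading term of the bound in [15] by a polynomial factor. Without relays and with positive weights, the improvement holds for $n^\varepsilon\le W\le n^\kappa$.

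The result is asymptotic. The constant $\delta$ is extremely small and the hidden constants are very large, so no computational experiments were made. The bound of [15] is not improved here for sparse networks, for real costs, or outside the range (1). The lower limit in (1) arises because each possible relay location may cost one iteration of Algorithm 1. Whether this limit can be removed remains open.
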